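# How Many Checkpoints Does Reinforcement Learning with Resets Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A local simulator lets a learner return to any state it has seen, provided that it has stored a checkpoint of that state. We ask what is lost when only $k$ checkpoints can be kept at a time. Let $\mathcal Q$ be any finite value function class, and suppose that $N$ samples suffice to learn under $Q^\star$-realizability with unlimited checkpoints.

1. With $k\ge1$ checkpoints, $N^{1+1/(2k)}\log|\mathcal Q|$ samples suffice, up to logarithms and factors polynomial in the horizon and inverse accuracy. One checkpoint therefore preserves polynomial sample complexity, and logarithmically many preserve the exponent.
2. The exponent $1+1/(2k)$ is optimal. A single class, of polynomial size and logarithmic horizon, attains it for all $k$ simultaneously.

The upper bound needs no coverability or other assumption on the dynamics. It rests on a recursively defined quantity, the *yield* of a state, which determines whether the state is worth saving.

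## 1 Introduction

Mhammedi, Foster and Rakhlin (2024) showed that resets to previously observed states make reinforcement learning possible under weak representation conditions. Their protocol treats every visited state as permanently available. In an implementation, keeping a state available means storing a snapshot of the simulator, which can contain much more than the agent's observation (see, e.g., Mhammedi and Cohan, 2026).

Existing algorithms differ widely in how many snapshots they keep. Of the two algorithms of Mhammedi et al., SimGolf only resamples transitions along its current trajectory, and can run with one checkpoint. RVFS maintains core-sets whose size grows with the pushforward coverability and the inverse accuracy. The linear planners of Yin et al. (2022) also keep core-sets, and Go-Explore (Ecoffet et al., 2021) is organized around a large archive. This contrast suggests a question:

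> *How many samples can an archive of states save, compared with a few checkpoints?*

A learner with few checkpoints cannot simply imitate one with an archive. In a large stochastic environment, a discarded state may never appear again. It is not even clear that storing a whole trajectory is enough, since an archive lets the learner move back and forth between distant branches.

### 1.1 Contributions

We determine the worst-case trade-off under $Q^\star$-realizability.

| Checkpoints | $1$ | $2$ | $3$ | $k$ | $\log N$ | unlimited |
|---|---|---|---|---|---|---|
| Samples | $N^{3/2}$ | $N^{5/4}$ | $N^{7/6}$ | $N^{1+1/(2k)}$ | $N$ | $N$ |

The table omits logarithms and a factor $\mathrm{poly}(H/\varepsilon)\log|\mathcal Q|$.

**A near-optimal algorithm for every class.** Our algorithm, YieldSearch, competes with the best unrestricted learner for the given class. It needs only a bound on that learner's sample complexity. It scores each state by the mass of hypotheses that can be refuted from it, whatever the dynamics, and stores at most one state per range of scores. The guarantee is statistical: the algorithm is not computationally efficient.

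**A matching lower bound.** We construct a class on which each additional checkpoint lowers the sample exponent by exactly the amount in the table.

**Paper organization.** Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. Related work and full proofs are in the appendices.

## 2 Setup: Reinforcement Learning with a Bounded Number of Checkpoints

**Function approximation.** Fix a horizon $H$, a finite action set $\mathcal A$, and disjoint, nonempty, countable feature sets $\mathcal X_1,\dots,\mathcal X_H$ with union $\mathcal X$. Let $\mathcal X_{H+1}=\{\bot\}$. We are given a finite class $\mathcal Q$ of functions $f:\mathcal X\times\mathcal A\to[0,1]$. Write
$$V_f(x)=\max_a f(x,a),\qquad V_f(\bot)=0,\qquad g_f(x,a)=V_f(x)-f(x,a).$$

An *instance* of $\mathcal Q$ is a layered MDP with countably many states and random rewards in $[-2,2]$. Each layer-$h$ state $s$ has an observed feature $\phi(s)\in\mathcal X_h$, and the following holds.

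**Assumption 2.1 ($Q^\star$-realizability).** There is $f^\star\in\mathcal Q$ with $Q^\star(s,a)=f^\star(\phi(s),a)$ for all $s,a$.

Nothing else is assumed. In particular, states with the same feature may have different dynamics. We apply functions of features to states through $\phi$. We write $J(\pi)$ for the expected return of a Markov policy, and $J^\star$ for its maximum. Assumption 2.1 implies that all mean rewards lie in $[-1,1]$.

Dividing rewards by $H$ puts the setting of Mhammedi et al. in this normalization. In the other direction, $r\mapsto(r+2)/4$ gives rewards in $[0,1]$ and changes the class by a known affine map in each layer.

**Checkpoints.** The simulator has a current state, and the learner has $k$ slots. There are four operations:

- *Restart:* draw an initial state.
- *Step:* take an action at the current state, observe the reward, and move to the next state.
- *Save:* copy the current state to a slot, overwriting it.
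- *Load:* make a saved state current.

Restarts and steps cost one sample each. The learner may remember all its observations, but can load only saved states. The case $k=0$ is online RL, and $k=\infty$ is local simulator access.

**Definition 2.2.** $S_k(\mathcal Q,\varepsilon)$ is the least $n$ for which some learner with $k$ slots, on every instance of $\mathcal Q$, uses at most $n$ samples and outputs a policy $\widehat\pi$ with $\mathbb E[J^\star-J(\widehat\pi)]\le\varepsilon$.

The output policy has no simulator access. The notation $\widetilde O$ hides factors polylogarithmic in $H$, $N$, $1/\varepsilon$ and $\log(2|\mathcal Q|)$.

## 3 Near-Optimal Learning with Few Checkpoints

Fix $\varepsilon\in(0,1]$ and $N\ge\max\{1,S_\infty(\mathcal Q,\varepsilon)\}$, and set
$$\lambda=\frac{\varepsilon}{4HN},\qquad \tau=\sqrt\lambda\le\frac12 .$$

### 3.1 The Yield of a State

Fix a distribution $p$ on $\mathcal Q$. A *response* at $(x,a)\in\mathcal X_h\times\mathcal A$ is a pair $(\nu,r)\in\Delta(\mathcal X_{h+1})\times[-1,1]$, representing a possible next-feature distribution and mean reward. It gives each hypothesis a Bellman residual
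$$\delta_f=f(x,a)-r-\mathbb E_\nu V_f\in[-2,2].$$

**Definition 3.1 (Yield).** For $B\subseteq\mathcal Q$, define $Y(x,B)$ backwards over the layers, starting from $Y(\bot,B)=0$. A response at $(x,a)$ is *quiet for $B$* if
$$\sum_{f\in B}p(f)\delta_f^2\le\lambda\qquad\text{and}\qquad \mathbb E_{x'\sim\nu}Y(x',B)\le\lambda. \tag{1}$$
An action $a$ is *forcing at $(x,B)$* if no response at $(x,a)$ is quiet for $B$. Set
$$Y(x,B)=\min\Big\{\tau,\ \min\{p(R):R\subseteq B,\text{ no action is forcing at }(x,B\setminus R)\}\Big\}.$$

By induction, $Y(\cdot,\emptyset)=0$ and $R=B$ is always feasible. The definition has the following consequence:
$$B\subseteq B_0\ \text{ and }\ p(B_0\setminus B)<Y(x,B_0)\quad\Longrightarrow\quad\text{some action is forcing at }(x,B). \tag{2}$$
Until mass $Y(x,B_0)$ has been eliminated, there is thus an action at $x$ that either exposes Bellman errors or leads to further yield. Finding this action takes no samples.

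**The roll-in policy.** Call $x$ *open* if some action is forcing at $(x,\mathcal Q)$, and *closed* otherwise. Closed features have $Y(x,\mathcal Q)=0$. Let $c(x,a)=\sum_f p(f)g_f(x,a)$, and define $W$ and $\pi_p$ backwards from $W(\bot)=0$.

If $x$ is open, set $W(x)=0$ and let $\pi_p(x)$ be a forcing action. If $x$ is closed, set
$$W(x)=\min_a\Big\{c(x,a)+\sup_{(\nu,r)\text{ at }(x,a)\text{ quiet for }\mathcal Q}\mathbb E_\nu W\Big\}, \tag{3}$$
and let $\pi_p(x)$ be a minimizer.

### 3.2 Algorithm

Let $K=(2/\tau)^{1/k}$ and $y_i=\tau K^{-i}$, so that $y_0=\tau$ and $y_k=\lambda/2$. The remaining parameters are
$$\kappa=\frac{\lambda}{16K},\quad \eta=\frac{\kappa}{4H},\quad \Lambda=2+\log|\mathcal Q|,\quad T=\Big\lceil\frac{H\Lambda}{\eta\varepsilon}\Big\rceil,\quad L=\log\frac{8HT}{\varepsilon},$$
$$\bar S=HT+4T\big(2+50L(1+\log(8/\lambda))\big).$$

The two subroutines share a set $B$ of surviving hypotheses and a stack of *frames*. A frame $(s,i,B_0)$ consists of a saved state, a *level* $i\in\{1,\dots,k\}$, and a reference set.

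**Probe$(s,a)$**

1. Set $B_0\gets B$. Draw $U$ uniformly from $(0,1)$ and set $\alpha=\sqrt{\max\{U,\lambda/8\}}$.
2. Draw $\lceil50L/\alpha^2\rceil$ transitions $(r,s')$ from $(s,a)$. Remove from $B$ every $f$ for which the average of $f(s,a)-r-V_f(s')$ exceeds $\alpha$ in absolute value.
3. Draw one more successor $s'$. If $Y(s',B_0)\ge y_k$, let $i\ge1$ be the least index with $Y(s',B_0)\ge y_i$, delete all frames of level at least $i$, and push $(s',i,B_0)$.

**Search$(p,s,a)$**

1. Start with $B=\mathcal Q$ and an empty stack. Run Probe$(s,a)$.
2. While the stack is nonempty, let $(\bar s,i,B_0)$ be its top frame.
   - If $p(B_0\setminus B)\ge y_i$, pop it.
   - Otherwise, run Probe$(\bar s,\bar a)$ for an action $\bar a$ that is forcing at $(\phi(\bar s),B)$. One exists by (2).
3. Return $B$.

**YieldSearch**

1. Set $w_1\equiv1$ on $\mathcal Q$.
2. For $t=1,\dots,T$:
   - Let $p_t\propto w_t$. Draw $h$ uniformly from $\{1,\dots,H\}$, and follow $\pi_{p_t}$ to its layer-$h$ pair $(s_t,a_t)$.
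   - Let $B_t\gets\text{Search}(p_t,s_t,a_t)$.
   - Set $w_{t+1}(f)=w_t(f)\,(1+\eta g_f(s_t,a_t))\,\mathbf 1\{f\in B_t\}$.
3. Output $\pi_{p_t}$ for a uniformly random $t$.

The algorithm aborts with an arbitrary policy if all weights vanish, or if its sample count would exceed $H\bar S/\varepsilon$.

Levels and layers both increase strictly from the bottom of the stack to the top. The state of the first probe can be overwritten once its last successor is drawn. Hence $k$ slots suffice.

### 3.3 Main Result

**Theorem 3.2 (Guarantee for YieldSearch).** Let $\mathcal Q$ be any finite class, $\varepsilon\in(0,1]$, $k\ge1$, and $N\ge\max\{1,S_\infty(\mathcal Q,\varepsilon)\}$. Then
$$S_k(\mathcal Q,10\varepsilon)\le\widetilde O\left(\frac{H^5}{\varepsilon^3}\Big(\frac{HN}{\varepsilon}\Big)^{1/(2k)}N\log(2|\mathcal Q|)\right).$$
If $k\ge\min\{H,\log(HN/\varepsilon)\}$, the factor $(HN/\varepsilon)^{1/(2k)}$ can be dropped.

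The overhead does not depend on the number of states or actions. Any family of classes learnable with $\mathrm{poly}(H,1/\varepsilon,\log|\mathcal Q|)$ local simulator samples is therefore learnable with polynomially many samples and one checkpoint. With one checkpoint, the only reset YieldSearch performs is to undo its last step.

**Proof sketch.** Any assignment of quiet responses can be assembled into an MDP in which each sample is informative about only $O(\lambda)$ of the mass of $p$, even for a learner with an archive. Since some learner succeeds with $N$ samples, this forces $W\le3\varepsilon$ in the first layer. In the true instance, $\pi_p$ is then either good for a typical hypothesis or reaches a pair that is not quiet. In the second case, Search makes progress.

The exponent comes from the range of relevant yields. Yields below $\lambda/2$ can be ignored. Yields can also be capped at $\sqrt\lambda$, because deleting a transition of probability $\sqrt\lambda$ is invisible to a test with far fewer than $1/\lambda$ samples. Splitting the remaining range among $k$ slots loses a factor of about $\lambda^{-1/(2k)}$.

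**Remark 3.3 (Infinite classes).** For an infinite class, run the algorithm on a subset that covers it in sup norm to within $\zeta=\min\{\tau/12,\varepsilon/(2H)\}$. The element nearest $f^\star$ has residuals at most $2\zeta\le\alpha/2$, and its gaps are within $2\zeta$ of the true gaps. It can replace $f^\star$ in the proof, giving accuracy $11\varepsilon$. For bounded linear classes in dimension $d$, the factor $\log|\mathcal Q|$ becomes $\widetilde O(dH)$.

## 4 A Matching Lower Bound for Every Number of Checkpoints

**Theorem 4.1 (The exponent is optimal).** For every $N=4^m$ with $m\ge1$, there is a class $\mathcal Q$ with $|\mathcal Q|\le N^3$, horizon $H=10m+2$, and $O(m)$ actions, such that:

1. $S_\infty(\mathcal Q,\varepsilon)\le(N+\varepsilon^{-2})\,\mathrm{polylog}(N/\varepsilon)$ for all $\varepsilon\in(0,1]$.
2. $S_k(\mathcal Q,1/2)\ge N^{1+1/(2k)}/(20k^2)-H-1$ for all $1\le k\le m$.

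Together with Theorem 3.2 at $\varepsilon=1/20$, this gives
$$S_k(\mathcal Q,1/2)=\widetilde\Theta\big(N^{1+1/(2k)}\big)\qquad(1\le k\le m).$$

**Proof sketch.** The optimal policy opens a combination lock. Hints about the combination sit at one unknown position among the $N$ leaves of a tree. Tree edges succeed only with small probability, and crossing all the edges at a given depth costs $O(N)$ samples. An archive pays for each edge once, whereas a learner with $k$ slots must cross some edges repeatedly.

The main difficulty is the first claim, which must hold on every instance, including those that omit parts of the tree. We give each node a small value perturbation that depends on the combination. Omitting an edge then creates Bellman residuals that themselves give a hint.

## 5 Conclusion and Open Problems

Under $Q^\star$-realizability, the worst-case price of keeping only $k$ checkpoints is the exponent $1+1/(2k)$. Three questions remain.

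- We have not optimized the factor $\mathrm{poly}(H/\varepsilon)\log|\mathcal Q|$. How much of it is necessary?
- RVFS uses its core-sets to be oracle-efficient. Can archives be necessary for computational efficiency?
- Our benchmark learner must handle every realizable instance. What is the trade-off for families that also restrict the dynamics?

## Appendix A: Additional Related Work

**Restricted simulator access.** The closest earlier work is that of Li et al. (2021). For linear $Q^\star$ with a gap, they revisit only states of the current episode and bound the number of revisits. Online learning is exponentially hard in that setting (Wang et al., 2021). Weisz et al. (2022) compare local and global access for linear classes, and Krishnamurthy et al. (2025) compare access models for policy classes. We know of no earlier trade-off between samples and the number of stored states.

**Techniques.** Several ingredients have precedents.

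- Estimating Bellman residuals by resampling comes from TensorPlan (Weisz et al., 2021) and SimGolf. The random test size follows Levin's work investment strategy (see Goldreich, 2014).
- Continuing from selected successors appears in RVFS, and earlier in Aldous and Vazirani (1994).
- Evaluating a subtree on what remains uncovered resembles recursive greedy algorithms (Chekuri and Pál, 2005).
- Lemma C.1 uses a reference model, as in Foster et al. (2021). Equation (3) is robust dynamic programming (Iyengar, 2005), and the tilted weights are related to Zhang (2022).
- The lower bound is a pebbling argument, in the spirit of checkpointing trade-offs for deterministic computation (Bennett, 1989; Griewank, 1992).

## Appendix B: Helper Lemmas

**Lemma B.1 (Gap decomposition).** In an instance realized by $f$, every policy satisfies $J^\star-J(\pi)=\mathbb E^\pi\sum_h g_f(s_h,a_h)\in[0,H]$.

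*Proof.* We have $g_f(s_h,a_h)=V^\star(s_h)-\mathbb E[r_h+V^\star(s_{h+1})\mid s_h,a_h]$. Take expectations and sum over $h$. ∎

**Lemma B.2 (Change of measure).**

1. If $Z\in[0,H]$, then $\mathbb E_PZ\le2\mathbb E_{P'}Z+H\,\mathrm{KL}(P\|P')$.
2. Two laws on $\{-2,2\}$ with means $r,r'\in[-1,1]$ have KL divergence at most $(r-r')^2/3$.

*Proof.* For the first claim, apply the Donsker–Varadhan inequality to $Z/H$, and use $e^z\le1+2z$ on $[0,1]$. For the second, bound KL by $\chi^2$. The probabilities of $+2$ differ by $|r-r'|/4$ and lie in $[1/4,3/4]$. ∎

Given functions $\sigma_u:\{0,1\}^d\to\{\pm1\}$, call an index $u$ *good for* $B\subseteq\{0,1\}^d$ if the averages over $B$ of $\sigma_u$, and of $\sigma_u\sigma_w$ for every $w\ne u$, are all at most $1/16$ in absolute value.

**Lemma B.3 (Signs).** Let $d\ge1$ and $M=4096d$. For any set of $I$ indices, there are functions $\sigma_u$ such that every $B$ of size at least $n_0=\lceil1024\log(2(I+1)^2)\rceil$ has fewer than $M$ indices that are not good.

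*Proof.* Choose all signs independently and uniformly, and add a dummy index whose function is constantly $1$. Suppose that $B$, of size $n\ge n_0$, has $M$ indices that are not good. Join each to an index witnessing this. The resulting graph has at least $M$ non-isolated vertices, so it contains a forest with $M/2$ edges.

For a fixed forest, the products $\sigma_u(\theta)\sigma_w(\theta)$, over its edges and over $\theta\in B$, are independent uniform signs. By Hoeffding's inequality, each edge is a witness with probability at most $2e^{-n/512}$. A union bound over sets and forests bounds the failure probability by
$$\sum_{n\ge n_0}2^{dn}\big(2(I+1)^2e^{-n/512}\big)^{M/2}\le\sum_{n\ge1}2^{dn}e^{-nM/2048}=\sum_{n\ge1}(2e^{-2})^{dn}<1.\qquad∎$$

## Appendix C: Proofs for YieldSearch (Section 3)

### C.1 Guarantee for the Roll-In Policy

The first lemma is the only place where we use the unrestricted learner.

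**Lemma C.1.** For every $p$ and every $x_1\in\mathcal X_1$, we have $W(x_1)\le3\varepsilon$.

*Proof.* We may assume that $x_1$ is closed. Fix $\xi>0$.

*The reference MDP.* The states of $M_0$ are the pairs $(x,B)$ with $Y(x,B)<\tau$. The feature of $(x,B)$ is $x$, and the initial state is $(x_1,\mathcal Q)$.

For each state, choose a feasible set $R(x,B)$ in Definition 3.1 of mass $Y(x,B)$. Take it to be empty whenever the empty set is feasible. Write $B^+=B\setminus R(x,B)$. For each action $a$, choose a response $(\nu,r)$ at $(x,a)$ that is quiet for $B^+$. If $B=\mathcal Q$ and $x$ is closed, choose it within $\xi$ of the supremum in (3).

By (1) and Markov's inequality, $\nu\{Y(\cdot,B^+)=\tau\}\le\lambda/\tau=\tau$. Let $\widetilde\nu$ be $\nu$ conditioned on $Y(\cdot,B^+)<\tau$. In $M_0$, action $a$ leads to $(x',B^+)$ with $x'\sim\widetilde\nu$, and pays an independent reward in $\{-2,2\}$ with mean $r$. The conditioning removes only the largest yields, so
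$$\mathbb E_{\widetilde\nu}Y(\cdot,B^+)\le\lambda. \tag{4}$$

When $B^+=\mathcal Q$, the removed features are open and have $W=0$. Since $W\ge0$, this gives $\mathbb E_{\widetilde\nu}W\ge\mathbb E_\nu W$. Backward induction over the states $(x,\mathcal Q)$, using $c\ge0$ at open features, shows that every policy in $M_0$ satisfies
$$\mathbb E^\pi\sum_h c(x_h,a_h)\ge W(x_1)-H\xi. \tag{5}$$

*The realizable MDPs.* For $f\in\mathcal Q$, obtain $M_f$ from $M_0$ by changing each mean reward to
$$r_f=f(x,a)-\mathbb E_{\widetilde\nu}V_f\in[-1,1].$$
By backward induction, $M_f$ is an instance realized by $f$. Since $|r_f-r|\le|\delta_f|+\tau$, every state-action pair satisfies
$$\sum_{f\in B^+}p(f)(r_f-r)^2\le2\lambda+2\tau^2=4\lambda. \tag{6}$$
Let $\ell_f(\pi)$ be the suboptimality of $\pi$ in $M_f$. All these MDPs have the same transitions, so Lemma B.1 and (5) give
$$\sum_f p(f)\ell_f(\pi)\ge W(x_1)-H\xi\qquad\text{for every }\pi. \tag{7}$$

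*Running the unrestricted learner.* Take an $N$-sample learner with unlimited checkpoints and expected suboptimality at most $\varepsilon$. Let $P_0$ and $P_f$ be the laws of its transcript and output $\widehat\pi$ in $M_0$ and $M_f$.

Say that $f$ is *lost* once the learner observes a state $(x,B)$ with $f\in R(x,B)$. Let $E_f$ be the event that $f$ is never lost. The initial state has $R=\emptyset$, and by (4) each step loses expected mass at most $\lambda$. Hence
$$\sum_f p(f)P_0(E_f^c)\le N\lambda. \tag{8}$$
Every observed state is initial or is a successor of an earlier observed state. By induction, whenever $(x,B)$ has been observed, all hypotheses outside $B^+$ are lost.

Let $M_f'$ use the mean rewards $r_f$ at states with $f\in B^+$, and $r$ elsewhere. Write $P_f'$ for the corresponding law. By the preceding observation, $P_f'$ and $P_f$ agree on $E_f$. Therefore
$$\mathbb E_{P_f'}[\ell_f(\widehat\pi)\mathbf 1_{E_f}]\le\varepsilon.$$
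The chain rule, Lemma B.2 and (6) give $\sum_fp(f)\mathrm{KL}(P_0\|P_f')\le4N\lambda/3$. Apply Lemma B.2 to $Z=\ell_f(\widehat\pi)\mathbf 1_{E_f}$, and use (8) on $E_f^c$:
$$\sum_fp(f)\,\mathbb E_{P_0}\ell_f(\widehat\pi)\le2\varepsilon+\tfrac43HN\lambda+HN\lambda\le3\varepsilon.$$
Compare this with (7), and let $\xi\to0$. ∎

From now on, fix an instance. A pair $(s,a)$ is *quiet for $B$* if its true next-feature distribution and mean reward form a response that is quiet for $B$.

**Lemma C.2.** For every $p$,
$$\mathbb E^{\pi_p}\sum_hc(s_h,a_h)\le3\varepsilon+H\sum_h\mathbb P^{\pi_p}\big[(s_h,a_h)\text{ is not quiet for }\mathcal Q\big].$$

*Proof.* Let $C(s)$ be the expected cost accumulated from $s$ strictly before the first pair that is not quiet. We show $C(s)\le W(s)$ by backward induction.

If $(s,\pi_p(s))$ is not quiet, then $C(s)=0$. If it is quiet, then $\phi(s)$ is closed, because $\pi_p$ plays a forcing action at open features. In that case, (3) gives $C(s)\le c(s,\pi_p(s))+\mathbb E\,W(s')\le W(s)$.

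Lemma C.1 now bounds the expected cost before the first non-quiet pair by $3\varepsilon$. If such a pair occurs, the remaining cost is at most $H$. ∎

### C.2 Guarantee for the Search

A probe is *productive* if its pair is not quiet for the set $B$ at its start. Every probe in a search, except possibly the first, is productive.

Let $z$ be the $p$-mass removed by a probe. Its *credit* $\gamma$ is $y_i$ if it pushes a frame of level $i$, and zero otherwise.

**Lemma C.3 (One probe).** Conditionally on the past, a probe removes $f^\star$ with probability at most $2e^{-L}$, and uses at most $2+50L(1+\log(8/\lambda))$ samples in expectation. If it is productive, then $\mathbb E[z+\gamma]\ge\kappa$.

*Proof.* Each sampled residual lies in an interval of length $5$. By Hoeffding's inequality, for each fixed $f$, the average is within $\alpha/2$ of $\delta_f$ except with probability $2e^{-L}\le1/2$. The first claim follows from $\delta_{f^\star}=0$. The second follows from $\mathbb E[\alpha^{-2}]=1+\log(8/\lambda)$.

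Suppose that the first inequality in (1) fails. If $\delta_f^2\ge\lambda/2$, then $2\alpha\le|\delta_f|$ with probability $\delta_f^2/4$, so $f$ is removed with probability at least $\delta_f^2/8$. Thus $\mathbb Ez\ge(\lambda-\lambda/2)/8=\lambda/16$.

Suppose instead that the second inequality fails. If $Y(s',B_0)\ge\lambda/2$, the chosen level satisfies $Y(s',B_0)\le y_{i-1}=K\gamma$. Thus $\mathbb E\gamma\ge(\lambda-\lambda/2)/K$. Both bounds are at least $\kappa$. ∎

**Lemma C.4 (One search).** Search terminates almost surely. If $e$ is the total $p$-mass it removes, its expected number of probes is at most $1+H\,\mathbb Ee/\kappa$. If its first probe is productive, then $\mathbb Ee\ge\kappa/2$.

*Proof.* Consider a probe in layer $h$ that pushes $(s',i,B_0)$. Its *period* begins with that probe and ends as soon as $p(B_0\setminus B)\ge y_i$.

From the push until the period ends, the stack contains a frame with these properties:

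- its layer exceeds $h$;
- its level $j$ is at most $i$;
- its reference set $B_1$ is contained in $B_0$.

The pushed frame has these properties. Such a frame cannot be popped during the period, because
$$p(B_1\setminus B)\le p(B_0\setminus B)<y_i\le y_j.$$
It can be deleted only to make room for a deeper frame of level at most $j$, which again has all three properties.

The top frame is the deepest, so all later probes in the period occur in layers beyond $h$. Hence the periods started by layer-$h$ probes are disjoint. Each completed period removes mass at least its credit, and at most one of these periods is incomplete at any time. Probes in layer $H$ earn no credit.

It follows that $\sum(z+\gamma)\le2H$ at all times. By Lemma C.3, the expected number of productive probes is at most $2H/\kappa$, so the search terminates almost surely.

At termination the stack is empty, so every period is complete. Then $\sum(z+\gamma)\le He$, and Lemma C.3 gives the bound on the number of probes. Finally, the first probe satisfies $e\ge\max\{z,\gamma\}\ge(z+\gamma)/2$, which gives the last claim. ∎

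### C.3 Proof of Theorem 3.2

We first analyze the algorithm without its sample cap. Let $G_t$ indicate that round $t$ starts with $w_t(f^\star)>0$. Write
$$g_t=g_{f^\star}(s_t,a_t),\qquad c_t=\sum_fp_t(f)g_f(s_t,a_t),\qquad e_t=p_t(\mathcal Q\setminus B_t).$$

**The potential.** Round $t$ multiplies the total weight by at most $1+\eta c_t-e_t$. If $f^\star$ survives the round, then
$$\log\frac{p_{t+1}(f^\star)}{p_t(f^\star)}\ge\frac{\eta g_t}2+e_t-\eta c_t.$$
The left sides sum to at most $\log|\mathcal Q|$. In the round that removes $f^\star$, if there is one, the right side is at most $2$. Hence
$$\sum_tG_t\Big(\frac{\eta g_t}2+e_t-\eta c_t\Big)\le\Lambda. \tag{9}$$

Let $\mathbb E_t$ condition on the earlier rounds. Let $\beta_t$ be the conditional probability that $(s_t,a_t)$ is not quiet for $\mathcal Q$ under $p_t$. Lemmas C.2 and C.4 give
$$\mathbb E_tc_t\le3\varepsilon/H+H\beta_t,\qquad \mathbb E_te_t\ge\kappa\beta_t/2.$$
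Since $\eta=\kappa/(4H)$, we have $\eta\,\mathbb E_tc_t\le3\eta\varepsilon/H+\mathbb E_te_t/2$. Also, $\Lambda\le\eta\varepsilon T/H\le3\Lambda/2$. Taking expectations in (9) gives
$$\mathbb E\sum_tG_t(\eta g_t+e_t)\le\frac{8\eta\varepsilon T}{H}\le12\Lambda. \tag{10}$$

**Failure probability.** By Lemma C.4 and (10), the expected number of probes in rounds with $G_t=1$ is at most $T+12H\Lambda/\kappa\le4T$. By Lemma C.3, $f^\star$ is ever removed with probability at most $8Te^{-L}=\varepsilon/H$.

These rounds use at most $\bar S$ samples in expectation, including roll-ins. By Markov's inequality, they exceed the cap with probability at most $\varepsilon/H$.

**Suboptimality.** Lemma B.1 gives $J^\star-J(\pi_{p_t})=H\,\mathbb E_tg_t$, and every policy has suboptimality at most $H$. By (10), the capped algorithm satisfies
$$\mathbb E[J^\star-J(\widehat\pi)]\le\frac HT\,\mathbb E\sum_tG_tg_t+H\cdot\frac{2\varepsilon}{H}\le10\varepsilon.$$

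**Sample complexity.** We have $K=(16HN/\varepsilon)^{1/(2k)}$ and $T=O(H^3KN\Lambda/\varepsilon^2)$. The cap is therefore $\widetilde O(H^5KN\Lambda/\varepsilon^3)$.

If $k\ge\log(HN/\varepsilon)$, then $K=O(1)$. If $k\ge H$, run the algorithm with $\lceil\log(16HN/\varepsilon)\rceil$ levels. Its frames lie in distinct layers, so $H$ slots still suffice. ∎

## Appendix D: Proof of the Lower Bound (Section 4)

### D.1 Construction

Let $N=4^m$, $d=4m$ and $M=4096d$. The actions are $\{0,1,\dots,M\}$.

**The maze.** The maze has a root in layer $1$ and $M$ disjoint *blocks*, indexed by $b\in\{0,\dots,M-1\}$. The nodes of block $b$ are the pairs $(b,y)$, where $y$ is a binary string of length at most $6m$ whose letters after position $2m$ are all zero. Such a node has *depth* $|y|$ and lies in layer $|y|+2$.

The nodes of depth $6m$ are *leaves*. The *index* of a leaf is its first $2m$ letters, so each block has $N$ leaves, one per index.

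At the root, action $b$ is an *edge* to $(b,\emptyset)$ with success probability $1$. At a node $(b,y)$ of depth $t$, action $a\in\{0,1\}$ is an edge whenever $(b,ya)$ is a node. Its success probability is
$$q_t=\begin{cases}1,&t<m,\\ 2^{-(2m-t)},&m\le t<2m,\\ 1/2,&2m\le t<6m.\end{cases}$$
All success probabilities are at least $N^{-1/2}$.

**Other features.** Let $H_0=6m+3$. Each maze node $u$ has a *waiting feature* in every later layer up to $H_0$. The last of these is the start $(u,\emptyset)$ of a *lock*. The lock has a feature $(u,z)$ in layer $H_0+|z|$ for each binary string $z$ with $|z|<d$. Thus $H=H_0+d-1=10m+2$.

We call $u$ the *owner* of itself and of its waiting features. Apply Lemma B.3 with the maze nodes as indices, so that $n_0=O(m)$. Set
$$v_u(\theta)=\frac34+\frac{\sigma_u(\theta)}{32}.$$

**The canonical instances.** For $\theta\in\{0,1\}^d$ and $i\in\{0,1\}^{2m}$, the MDP $M_{\theta,i}$ has the features as its states and starts at the root. Its rewards are deterministic.

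- An edge action at $u$ pays $-1/8$. It moves to the child with the edge's success probability, and otherwise to the next waiting feature of $u$.
- At a leaf $u$, action $0$ is the *read* action. It pays $-3/8+\mathbf 1\{u\text{ has index }i\}\,\sigma_u(\theta)/4$ and moves to the waiting feature of $u$.
- Every other action in a layer before $H_0$ pays $0$ and moves to the owner's next waiting feature. This includes action $M$ at every maze node.
- In a lock, an action appends a letter to $z$, with actions greater than $1$ counting as $0$. The final action pays $v_u(\theta)$ if the completed string is $\theta$. All other lock rewards are $0$.

Let $f_{\theta,i}$ be the optimal action-value function of $M_{\theta,i}$, and let $\mathcal Q=\{f_{\theta,i}\}$. Then $|\mathcal Q|\le N^3$.

Any two values $v_u(\theta)$ differ by at most $1/16$. Backward induction therefore gives three facts.

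- Every $f_{\theta,i}$ takes values in $[0,1]$.
- Every feature in a layer up to $H_0$ has value $v_u(\theta)$, where $u$ is its owner.
- The policy $\pi_\theta$ that plays $M$ before layer $H_0$, and then spells $\theta$, is greedy for $f_{\theta,i}$ everywhere.

By the last fact, $\pi_\theta$ is optimal in every instance realized by $f_{\theta,i}$.

### D.2 Learning with Unlimited Checkpoints

Consider an arbitrary instance realized by $f_{\theta^\star,i^\star}$. Let $\ell$ be a sufficiently large constant multiple of $\log(N/\varepsilon)$.

The learner keeps a set $B$ of candidates for $\theta^\star$, initially $\{0,1\}^d$. While $|B|\ge n_0$, it performs the following stage.

Choose a block all of whose nodes are good for $B$. One exists by Lemma B.3. Working down from the root, try to obtain one state for each node of this block. Given a state $s$ with feature $u$, and an edge $a$ to $u'$ with success probability $q$, draw $\lceil2\ell/q\rceil$ successors and keep one with feature $u'$. Each depth costs $O(N\ell)$ samples. There are two cases.

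**Case 1: some edge fails.** An edge whose true probability of producing $u'$ is at least $q/2$ fails with probability at most $e^{-\ell}$. We may thus assume that the true probability is less than $q/2$.

Let $\mu$ be the distribution $q\mathbf 1_{u'}+(1-q)\mathbf 1_u$ minus the true distribution of the successor's owner. Put $F=\sum_w\mu_w\sigma_w$. The residual of $f_{\theta,i}$ at $(s,a)$ does not depend on $i$ and vanishes at $\theta^\star$, so it equals
$$\delta_\theta=\frac{F(\theta)-F(\theta^\star)}{32}.$$

In its own layer, $u'$ is the only feature owned by $u'$, so $\mu_{u'}>q/2$. The entries of $\mu$ sum to zero. They can be positive only at $u$ and $u'$, and only at $u'$ if $u$ is the root.

Let $w$ maximize $\mu_w$. Then $w$ is good for $B$, $\mu_w\ge1/(2\sqrt N)$, and $\|\mu\|_1\le4\mu_w$. Consequently,
$$\frac1{|B|}\sum_{\theta\in B}\sigma_w(\theta)\big(F(\theta)-F(\theta^\star)\big)\ge\mu_w-\frac{3\mu_w}{16}-\frac{4\mu_w}{16}\ge\frac{\mu_w}2.$$
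Since $|F-F(\theta^\star)|\le8\mu_w$, at least a $1/32$ fraction of $B$ has $|F-F(\theta^\star)|\ge\mu_w/4$. These candidates have $|\delta_\theta|\ge1/(256\sqrt N)$.

With $O(N(d+\ell))$ samples from $(s,a)$, estimate every $\delta_\theta$ to within $1/(1024\sqrt N)$. Discard the candidates whose estimate exceeds $1/(512\sqrt N)$ in absolute value. This removes at least $1/32$ of $B$ and keeps $\theta^\star$.

**Case 2: every leaf is reached.** All values in layer $H_0$ are within $1/16$ of $v_u(\theta^\star)$. Whatever the transitions, the mean reward for reading at a leaf $u$ is therefore within $1/16$ of
$$-3/8+\mathbf 1\{u\text{ has index }i^\star\}\,\sigma_u(\theta^\star)/4.$$
Estimate this mean to within $1/20$ at every leaf, using $O(N\ell)$ samples in total. Since $1/16+1/20<1/8$, this identifies the leaf $u$ with index $i^\star$, and its sign $\sigma_u(\theta^\star)$. As $u$ is good, discarding the candidates with the opposite sign removes at least $15/32$ of $B$.

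**Finishing.** After $O(m)$ stages, fewer than $n_0$ candidates remain. Estimate $J(\pi_\theta)$ for each to within $\varepsilon/4$, using $O(H^2\ell/\varepsilon^2)$ episodes per candidate, and return the best.

By a union bound, all of these steps succeed except with probability $\varepsilon/(2H)$, and the output is then $\varepsilon/2$-optimal. The learner stops with an arbitrary policy if it exceeds the stated number of stages or has no candidates left. Lemma B.1 bounds the expected suboptimality by $\varepsilon$. This proves the first claim of Theorem 4.1. ∎

### D.3 Learning with $k$ Checkpoints

Fix $1\le k\le m$. In this subsection, let $\rho=\lfloor m/k\rfloor$ and $K=2^\rho$, so that $N^{1/(2k)}/2\le K\le\sqrt N$.

Draw $(\theta,i)$ uniformly and run a $k$-slot learner on $M_{\theta,i}$. Append one episode of its output policy, which takes $H+1$ samples and no slots. Suppose that the whole experiment uses at most $n\le KN/(10k^2)$ samples.

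Let $D$ be the event that the experiment reaches a leaf of index $i$ or completes a lock with the string $\theta$. All rewards other than the lock's prize are nonpositive, so
$$\mathbb EJ(\widehat\pi)\le\mathbb P(D).$$
Until $D$ occurs, the experiment coincides with one in which every read pays $-3/8$ and every lock pays $0$. We can therefore bound $\mathbb P(D)$ in that experiment, whose transcript is independent of $(\theta,i)$.

**Zones and gates.** Let $t_j=2m-(k-j)\rho$ for $0\le j\le k$. For $j<k$, *zone $j$* consists of the maze nodes with depth in $(t_j,t_{j+1}]$. *Zone $k$* consists of those with depth greater than $2m$.

For $j<k$, *gate $j$* consists of the edges leaving depth $t_j$. These have success probability $K^{-(k-j)}$. The number $C_j$ of successful crossings of gate $j$ thus satisfies
$$\mathbb EC_j\le nK^{-(k-j)}. \tag{11}$$
A node in a zone beyond $j$ has at most $K^{k-j-1}$ leaves at or below it.

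**Counting leaves.** A leaf is *claimed* when one of the zone-$k$ nodes on the path to it is first saved. At that moment, the current state and one slot are in zone $k$. Only $k-1$ other slots exist, so some zone $j<k$ contains no saved state. Charge the leaf to such a $j$.

Divide time into intervals by the successful crossings of gate $j$. No leaf is claimed before the first crossing. In each later interval, consider the first claim charged to $j$. At that moment the learner holds no state of zone $j$, and it cannot obtain one until the next crossing.

Every leaf claimed in the rest of the interval must therefore descend from one of the at most $k$ saved states in zones beyond $j$. Hence at most $kK^{k-j-1}$ leaves are charged to $j$ per interval. By (11),
$$\mathbb E[\#\text{claimed leaves}]\le\sum_{j<k}kK^{k-j-1}\,\mathbb EC_j\le\frac{k^2n}{K}.$$

**Concluding.** Reaching a leaf that is never claimed takes $4m$ consecutive successful steps, each of probability $1/2$. This happens at some point with probability at most $n/N^2$. The probability of completing a lock with $\theta$ is at most $n2^{-d}=n/N^2$. Since $i$ is independent of the transcript,
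$$\mathbb P(D)\le\frac{k^2n}{KN}+\frac{2n}{N^2}\le\frac1{10}+\frac1{5\sqrt N}\le\frac15.$$
On the other hand, $J^\star\ge23/32$. The expected suboptimality therefore exceeds $1/2$ for some $(\theta,i)$. It follows that
$$S_k(\mathcal Q,1/2)\ge\frac{KN}{10k^2}-H-1\ge\frac{N^{1+1/(2k)}}{20k^2}-H-1,$$
which is the second claim of Theorem 4.1. ∎
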